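# Orthant-Wise Newton Steps on the Lasso: Tight Bounds of κ² and κ^{3/2} Iterations per Digit

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthant-wise algorithms train $L_1$-regularized models by aligning a quasi-Newton direction with the pseudo-gradient and stopping each coordinate at zero. We ask what this scheme achieves with exact gradients and the exact inverse Hessian. We consider strongly convex Lasso problems with a large condition number $\kappa$, and Armijo backtracking from a stepsize of at least $C/\kappa$, for a constant $C$. In unrestricted dimension, and under a normalization of the initial pseudo-gradient, the worst-case number of iterations for relative accuracy $\epsilon$ is $\Theta(\kappa^2\log(1/\epsilon))$. The worst asymptotic rate on a fixed problem is $1-\Theta(\kappa^{-3/2})$. It is attained in dimension $O(\kappa^{3/4}\log\kappa)$, at a solution without strict complementarity. Both rates are polynomially worse than that of the proximal gradient algorithm. Our examples start from prescribed points and accept every first trial step, so the lower bounds also hold without a line search.

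## Introduction

Sparse linear models are commonly fitted by minimizing a smooth loss plus an $L_1$ penalty. For a strongly convex loss with condition number $\kappa$, the proximal gradient algorithm gains a digit of accuracy in $O(\kappa)$ iterations (Nesterov 2013). Curvature information is brought in with the aim of reducing this dependence.

A popular way to use curvature is OWL-QN (Andrew and Gao 2007), which remains a baseline in large-scale comparisons (Raff and Holt 2026). Its original convergence proof has a gap. Guarantees were later obtained by adding proximal steps (Gong and Ye 2015; Keskar et al. 2015), or by treating small coordinates separately (Wu and Xie 2025), as projected Newton methods do (Bertsekas 1982). Keskar et al. also report that OWL-QN is sometimes slow because its working orthant changes rapidly.

The orthant-wise passive descent algorithm, OPDA (Wangni 2017), combines alignment with variance reduction, a constant stepsize and block BFGS matrices (Gower, Goldfarb, and Richtárik 2016). That paper states a linear rate for its first-order variant. It attributes the absence of a better quasi-Newton rate to loose bounds on the variance of the direction. One might therefore hope that accurate gradients and accurate curvature would lead to a rate better than that of proximal algorithms.

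In this paper we show that they do not. With no variance and the exact Hessian of a strongly convex quadratic loss, the alignment scheme underlying these algorithms can need order $\kappa^2$ iterations per digit over any given horizon, if the dimension is large enough. On a single degenerate problem it can need order $\kappa^{3/2}$ iterations per digit forever. We match both lower bounds by upper bounds for Armijo backtracking, with no logarithmic gap. We know of no published lower bound superlinear in $\kappa$ for this iteration.

Three earlier ideas enter the construction. Coordinate steps can rotate an error while barely shrinking it, as in the planar example of (Oswald and Zhou 2015); see also (Sun and Ye 2016). Prescribing a self-similar trajectory and then fitting a function to it is the method of the BFGS counterexamples in (Dai 2002; Mascarenhas 2004). Finally, (Byrd, Nocedal, and Oztoprak 2013) point out that OWL-QN uses a submatrix of the inverse Hessian rather than the inverse of a submatrix. We exploit that difference.

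## Preliminaries

We minimize $P(x)=F(x)+\lambda\|x\|_1$ over $\mathbb R^D$. The minimizer is $x_\star$, and $Q(x)=P(x)-P(x_\star)$.

**Assumption 1.** The coefficient $\lambda$ is positive, and $F$ is quadratic with Hessian $A$ satisfying $\mu I\preceq A\preceq LI$, where $\mu>0$. We write $\kappa=L/\mu$.

Every such $F$ is a least-squares loss up to a constant, so these are the strongly convex Lasso problems.

Let $\sigma$ be the sign function, with $\sigma(0)=0$. The alignment operator is $\pi_i(x;y)=x_i$ if $\sigma(x_i)=\sigma(y_i)$, and $0$ otherwise. With $g=\nabla F(x)$, the pseudo-gradient $u$ and the reference orthant $\xi$ are

$$u_i=\begin{cases}g_i+\lambda\sigma(x_i),&x_i\ne0,\\ \sigma(g_i)(|g_i|-\lambda)_+,&x_i=0,\end{cases}\qquad \xi_i=\begin{cases}\sigma(x_i),&x_i\ne0,\\-\sigma(u_i),&x_i=0.\end{cases}$$

As an intermediate device we also use penalties $\sum_i\lambda_i|x_i|$ with $\lambda_i\ge0$, replacing $\lambda$ by $\lambda_i$ in this formula.

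**Definition 2.** Fix $\beta,\gamma\in(0,1)$ and $\eta>0$. At the point $x$, the *orthant-wise Newton method* computes

$$d=A^{-1}u,\qquad p=\pi(d;u),\qquad x(\alpha)=\pi(x-\alpha p;\xi),\qquad s(\alpha)=x-x(\alpha).$$

It moves to $x(\alpha)$ for the first $\alpha\in\{\eta,\eta\beta,\eta\beta^2,\dots\}$ such that

$$P(x)-P(x(\alpha))\ge\gamma\,u^\top s(\alpha).\tag{1}$$

This is OWL-QN with its matrix replaced by $A^{-1}$. The penalty is linear on the closed orthant $\xi$, so

$$P(x)-P(x(\alpha))=u^\top s(\alpha)-\tfrac12s(\alpha)^\top As(\alpha).\tag{2}$$

Each $u_is_i(\alpha)$ is nonnegative and nondecreasing in $\alpha$, and $|s_i(\alpha)|\le\alpha|d_i|$. For small $\alpha$ we have $s(\alpha)=\alpha p$. Since $u^\top p\ge u^\top d>0$ when $u\ne0$, the search terminates.

**Remark 1.** The matrix $A^{-1}$ is what the block BFGS update in OPDA returns with a full batch and the identity sketch. Definition 2 applies it to the pseudo-gradient, as in Eqs. (10)–(12) and Remark 1 of (Wangni 2017). The printed OPDA-QN update instead scales only the smooth gradient and then shrinks by $\eta\lambda$. That form need not approach the minimizer. For $P(x)=(x-2)^2+|x|$ and $H=1/2$, it maps $x=1$ to $1+\eta-\eta=1$, whereas $x_\star=3/2$. We therefore study the pseudo-gradient form.

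Throughout, $c$ and $C$ are positive constants that depend only on $\beta,\gamma$ and may change from line to line.

## The Proposed Examples

We first prescribe a trajectory and then find its Hessian. Coordinates come in blocks indexed by $t\in\mathbb Z_n$, where $n$ is a large power of two. At iteration $k$, the error $x_k-x_\star$, the gradient error, the pseudo-gradient and the Newton direction will be

$$\rho^kX(t+k),\qquad \rho^kG(t+k),\qquad \rho^kU(t+k),\qquad \rho^kZ(t+k).$$

We call $t+k$ the *phase* of a coordinate. The step has profile $S(t)=X(t)-\rho X(t+1)$.

There are three kinds of blocks.

- The *clock* offers, at each iteration, one coordinate that promises a large decrease. It lies very close to zero, so its step is cut off.
- The *drivers* rotate the error, losing only an $O(n^{-2})$ fraction of the suboptimality. This rotation resets the clock.
- The *gate* makes the prescribed directions consistent with a positive definite matrix.

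For $-n/2<j\le n/2$, put

$$\zeta_j=e^{2\pi\mathrm ij/n},\qquad \hat h(j)=\sum_th(t)\zeta_j^{-t},\qquad \omega_j=\frac{\max(1,|j|)}n,\qquad \chi_j=1-\rho\zeta_j.$$

Then $\hat S=\chi\hat X$. We omit $j$ when it is clear, and write $\mathbf 1_t$ for the indicator of phase $t$.

The two examples use an absolute constant $K\ge1$ and the following parameters.

- **Example I:** $M=5Kn^{4/3}$, with $\nu_j=1/2$ for $|j|\le n^{2/3}$ and $\nu_j=0$ otherwise.
- **Example II:** $M=Kn$, with $\nu_j=0$ for all $j$.

In both we require $0<1-\rho\le1/(2n)$ and $\eta\ge100/M$, and we set

$$a_j=\frac1{n^2\omega_j^4}+\frac1{n\omega_j^2}+\nu_j^2,\qquad b_j=M(1-\nu_j)+\frac K{\omega_j^2}.$$

**Definition 3.** For a small $\varepsilon\ge0$, the profiles are as follows.

*Drivers.* For $0\le\ell\le\log_2n$, let $I_\ell$ be the set of $j$ for which $\zeta_j$ has order $2^\ell$. Set $X_0\equiv1$. For $\ell\ge1$, set $\hat X_\ell=1/\chi$ on $I_\ell$ and $\hat X_\ell=0$ elsewhere. Set $Z_\ell=S_\ell/\eta$ and $U_\ell=G_\ell$, where $\hat G_\ell$ is supported on $I_\ell$.

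*Clock.* Set

$$G_{\mathsf c}(t)=\frac{\cos((2t-1)\pi/n)}{\cos(\pi/n)},\qquad Z_{\mathsf c}=M(\mathbf 1_0-\mathbf 1_1)-\frac\varepsilon\eta\mathbf 1_{n/4+1}.$$

Let $U_{\mathsf c}(t)=0$ for $1\le t\le n/4$, and $U_{\mathsf c}=G_{\mathsf c}$ elsewhere. Let $X_{\mathsf c}(t)=0$ for $1\le t\le n/4+1$, and $X_{\mathsf c}(t)=\varepsilon\rho^{n/4+1-t}$ for $n/4+2\le t\le n$.

*Gate.* Set $U_{\mathsf g}=G_{\mathsf g}$. In Example I, let $X_{\mathsf g}=0$ and $Z_{\mathsf g}=M\mathbf 1_0$. In Example II, let

$$X_{\mathsf g}(1)=0,\qquad X_{\mathsf g}(t)=-\varepsilon\rho^{1-t}\ \ (2\le t\le n/2),\qquad X_{\mathsf g}(t+n/2)=-X_{\mathsf g}(t),$$

$$Z_{\mathsf g}=M\mathbf 1_0+\frac\varepsilon\eta(\mathbf 1_1-2\cdot\mathbf 1_{n/2}-\mathbf 1_{n/2+1}).$$

At each $j\in I_\ell$ two unknowns remain, $\hat G_\ell(j)$ and $\hat G_{\mathsf g}(j)$. They are determined by

$$\hat X(j)^*\hat G(j)=a_j,\qquad \hat Z(j)^*\hat U(j)=b_j,\tag{3}$$

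where the Hermitian products run over all blocks.

**Proposition 4.** There are absolute constants $K,\Gamma\ge1$ with the following property. For all large $n$, all admissible $\rho,\eta$ and all sufficiently small $\varepsilon$, Eq. (3) determines real profiles that are continuous in $(\rho,\varepsilon)$ and satisfy:

1. $G_\ell(t)S_\ell(t)>0$ whenever $S_\ell(t)\ne0$.
2. In Example I, $G_{\mathsf g}(0)<0$. In Example II, $G_{\mathsf g}$ is positive at phases $0,1$ and negative at phases $n/2,n/2+1$.
3. At every frequency,

$$2\|\hat G\|^2<\Gamma a,\qquad \frac{3\|\hat U\|^2}\Gamma+\frac{4|\hat X^*\hat U|^2}a<\frac b4,\qquad \|\hat X\|^2<2na,\qquad \|\hat Z\|^2<50Mb.$$

The threshold for $\varepsilon$ can be chosen uniformly over any compact set of admissible $\rho$.

**Remark 2.** The examples differ in what stops the gate's large direction $M$. In Example I it has the wrong sign and is removed by alignment. In Example II it has the right sign, and the coordinate is stopped while trying to cross zero.

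## Exact Newton Updates

We now turn $Z$ into a true Newton direction. The first step applies the symmetric rank-one formula twice.

**Lemma 5.** Let $x,g,u,z$ be complex vectors with $x^*g=a>0$ and $z^*u=b>0$. Suppose that $2\|g\|^2\le\Gamma a$ and $3\|u\|^2/\Gamma+4|x^*u|^2/a\le b/4$. Then there are Hermitian matrices $W\succeq I/\Gamma$ and $H\succeq2W$ with

$$Wg=x,\qquad Hu=z,\qquad \|H\|\le\frac6\Gamma+\frac{12\|x\|^2}a+\frac{4\|z\|^2}b.$$

They depend continuously on the vectors, and conjugate vectors give conjugate matrices.

Next we double the dimension by adding *dormant* coordinates, which will always be zero.

**Proposition 6.** Under Proposition 4, there is a real positive definite matrix $A$ of order $O(n\log n)$, continuous in $(\rho,\varepsilon)$, such that for every $k$,

$$A\begin{pmatrix}X(\cdot+k)\\0\end{pmatrix}=\begin{pmatrix}G(\cdot+k)\\ *\end{pmatrix},\qquad A^{-1}\begin{pmatrix}U(\cdot+k)\\0\end{pmatrix}=\begin{pmatrix}Z(\cdot+k)\\ *\end{pmatrix}.$$

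Its condition number is at most $C_0M$ for an absolute constant $C_0$.

Put $e_k=(\rho^kX(\cdot+k),0)$, and take $\Lambda$ larger than all $\|e_k\|_\infty$ and $\|Ae_k\|_\infty$. Define

$$P(x)=\tfrac12(x-x_\star)^\top A(x-x_\star)+g_\star^\top x+\sum_i\lambda_i|x_i|,\tag{4}$$

with the following data.

| Coordinates | $\lambda_i$ | $x_{\star,i}$ | $g_{\star,i}$ |
|---|---|---|---|
| Drivers; gate of Example I | $\Lambda$ | $\Lambda$ | $-\Lambda$ |
| Clock | $\Lambda$ | $0$ | $-\Lambda$ |
| Gate of Example II | $0$ | $0$ | $0$ |
| Dormant | $\Lambda$ | $0$ | $0$ |

The pseudo-gradient vanishes at $x_\star$, so $x_\star$ is the minimizer. Example I is an ordinary Lasso problem. The zero weights of Example II will be removed in the proof of Theorem 9.

**Proposition 7.** Let $\varepsilon>0$ be sufficiently small and put $x_k=x_\star+e_k$. At $x_k$, the trial point $x(\eta)$ equals $x_{k+1}$. Moreover,

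$$Q(x_k)=\rho^{2k}Q(x_0)>0,\qquad \|u_0\|^2\le2\|A\|\,Q(x_0),$$

where $u_0$ is the pseudo-gradient at $x_0$. If $1-\rho=343/((1-\gamma)n^2)$, each of these steps satisfies Eq. (1) strictly.

## Convergence Analysis

An iteration can make almost no progress when its most promising coordinates are stopped at zero. To bound how often this happens, we track the part of the pseudo-gradient that pulls nonzero coordinates toward zero. For one step $x^+=x-s$, define

$$\mathcal C=\{i:x_i\ne0=x_i^+\},\qquad w_i=(\sigma(x_i)u_i)_+,\qquad V=\|w\|^2,$$

$$\delta=Q(x)-Q(x^+),\qquad E=u^\top A^{-1}u,\qquad m=\sum_{i\notin\mathcal C}u_ip_i,\qquad y=-As.$$

A superscript $+$ marks a quantity evaluated at the next iteration.

**Lemma 8.** Under Assumption 1 with $L=1$, and for $\eta\ge1/\kappa$,

$$\|y\|^2\le s^\top As\le C\delta,\qquad m\le C\kappa\delta+C\sqrt{\kappa E\delta},\tag{5}$$

$$E\le2\kappa\|u_{\mathcal C}\|^2+C\kappa\delta,\tag{6}$$

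$$V^+\le V-\frac E{2\kappa}+C\delta+C\sqrt{V\delta}.\tag{7}$$

**Theorem 9 (global rate).**

(a) Let $\kappa\ge C$, $\eta\ge C/\kappa$ and $T\ge1$. There are a problem satisfying Assumption 1 and a point $x_0\ne x_\star$, with $\|u_0\|^2\le3LQ(x_0)$, such that the method accepts $\alpha=\eta$ in its first $T$ iterations and

$$Q(x_k)\ge(1-C\kappa^{-2})^kQ(x_0),\qquad 0\le k\le T.$$

The problem and its dimension may depend on $\kappa,\eta,\gamma,T$.

(b) Under Assumption 1, for every $\eta\ge1/\kappa$ and every $x_0$,

$$Q(x_k)\le(1-c\kappa^{-2})^k\left(Q(x_0)+\|u_0\|^2/L\right).$$

The two parts immediately give the iteration complexity.

**Corollary 10.** Let $\kappa\ge C$, $\eta\ge C/\kappa$ and $0<\epsilon\le1/2$. Consider all problems satisfying Assumption 1, in any dimension, and all starting points with $\|u_0\|^2\le3LQ(x_0)$. The worst-case number of iterations needed for $Q(x_k)\le\epsilon Q(x_0)$ is $\Theta(\kappa^2\log(1/\epsilon))$.

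On a fixed problem, the mechanism of Example II eventually stops, because the gradient fluctuations fall below $\lambda$. The mechanism of Example I can persist, and nothing slower can.

**Theorem 11 (asymptotic rate).**

(a) Let $\kappa\ge C$ and $\eta\ge C/\kappa$. There are a problem satisfying Assumption 1, with $D\le C\kappa^{3/4}\log\kappa$, and a point $x_0\ne x_\star$ such that the method always accepts $\alpha=\eta$ and

$$Q(x_k)\ge(1-C\kappa^{-3/2})^kQ(x_0)\qquad\text{for all }k\ge0.$$

(b) Under Assumption 1, for every $\eta\ge1/\kappa$ and every $x_0$,

$$\limsup_{k\to\infty}Q(x_k)^{1/k}\le1-c\kappa^{-3/2}.$$

(c) For $\kappa\ge C$, a problem with the dimension and rate in (a) also exists when backtracking is replaced by exact minimization of $P(x(\alpha))$ over $\alpha\ge0$.

**Remark 3.** Example I violates strict complementarity, since its clock has $x_{\star,i}=0$ and $|g_{\star,i}|=\lambda$. This is necessary. The proof of (b) shows that eventually $x_i\ne0$ implies $|g_{\star,i}|=\lambda$. Under strict complementarity $\mathcal C$ is then eventually empty, and Eq. (6), with $2Q\le E$, gives the rate $1-c/\kappa$.

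## Conclusion

We determined the worst-case global and asymptotic rates of the orthant-wise Newton method with Armijo backtracking on the strongly convex Lasso. For first trial stepsizes of at least $C/\kappa$, the exponents of $\kappa$ are $2$ and $3/2$. Hence an analysis of this alignment scheme that covers exact gradients and exact Hessians cannot recover even the proximal gradient rate at these stepsizes. Our results do not cover safeguarded variants or the matrices generated by L-BFGS. We have not bounded the dimension in Theorem 9(a), and our examples do not start at the origin.

**Proof of Proposition 4.**

At $\varepsilon=0$, the system (3) is triangular with nonzero diagonal entries $\overline{\hat X_\ell}$ and $M$. For small $\varepsilon$ it therefore has a unique solution, which is continuous in $(\rho,\varepsilon)$. The data at $j$ and $-j$ are conjugate, so the profiles are real. The claims are finitely many strict inequalities, and $S_\ell$ has a fixed support. It thus suffices to prove them at $\varepsilon=0$; uniformity in $\rho$ follows by compactness.

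*Basic bounds.* For $j\ne0$ we have $4\omega\le|1-\zeta|\le2\pi\omega$. Hence $|\chi|\le7\omega$ for all $j$, and $|\chi|\ge3\omega$ for $j\ne0$. Since $\hat X_0(0)=n$, the only nonzero entry of $\hat X(j)$ has modulus between $1/(7\omega)$ and $1/\omega$. Also

$$\sum_j\omega_j^2a_j\le\Big(1+\frac{\pi^2}3\Big)+1+\frac{2n^{2/3}+1}{4n^{2/3}}\le7.\tag{8}$$

Write $U_{\mathsf c}(t)-U_{\mathsf c}(t+1)=\mathbf 1_0(t)+f(t)$. Direct calculation gives

$$f(t)=\begin{cases}0,&0\le t<n/4,\\ \tan(\pi/n),&t=n/4,\\ 2\tan(\pi/n)\sin(2\pi t/n),&n/4<t<n.\end{cases}$$

Every sequence $h$ satisfies $|\hat h|\le(\|h\|_\infty+\sum_t|h(t+1)-h(t)|)/\omega$. Therefore $|\hat f|=O(1/(n\omega))$ and $|\hat U_{\mathsf c}|=O(1/\omega)$.

The clock contributes $M(1-\zeta)\hat U_{\mathsf c}=M(1+\hat f)$ to $\hat Z^*\hat U$. Solving Eq. (3) at $j\in I_\ell$ gives

$$\hat G_\ell=\frac a{\overline{\hat X_\ell}},\qquad \hat G_{\mathsf g}=\frac K{M\omega^2}-\nu-\hat f-\frac{\bar\chi a}{\eta M}.\tag{9}$$

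*Part 1.* We have $S_0=1-\rho>0$ and $G_0=a_0/n^2>0$. For $\ell\ge1$, put $q=2^{\ell-1}$, so that $I_\ell=\{j:\zeta_j^q=-1\}$. Then $S_\ell(t)=\frac1n\sum_{j\in I_\ell}\zeta_j^t$ vanishes unless $q$ divides $t$. Both $S_\ell$ and $G_\ell$ change sign under $t\mapsto t+q$. It remains to note that

$$S_\ell(0)=\frac qn>0,\qquad G_\ell(0)=\frac1n\sum_{j\in I_\ell}a_j\operatorname{Re}\chi_j>0.$$

*Part 2.* Let $\varphi(t)=\sum_j\max(1,|j|)^{-2}\zeta_j^t$. Inverting Eq. (9),

$$G_{\mathsf g}(t)=\frac{Kn}M\varphi(t)-\frac1n\sum_j\nu_j\zeta_j^t-f(t)-\frac1{\eta Mn}\sum_j\bar\chi_ja_j\zeta_j^t.$$

The last term, including its sign, is negative at $t=0$. By Eq. (8) and $1/n\le\omega$, its modulus is always at most $49/(\eta M)\le0.49$.

In Example I, $\varphi(0)\le4.3$ gives

$$G_{\mathsf g}(0)\le0.86\,n^{-1/3}-n^{-1/3}+O(1/n)<0.$$

In Example II, $|G_{\mathsf g}-\varphi|\le0.49+O(1/n)$. As $n\to\infty$, the values $\varphi(0)$ and $\varphi(1)$ tend to $1+\pi^2/3$. The values $\varphi(n/2)$ and $\varphi(n/2+1)$ tend to $1-\pi^2/6<-0.64$. This gives the four signs.

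*Part 3.* By Eq. (8), $\omega^2a\le7$, so $|\hat G_\ell|^2\le49\omega^2a^2\le343a$. The transform $\hat G_{\mathsf c}$ is supported on $j=\pm1$, where $|\hat G_{\mathsf c}|^2\le n^2\le a$. Since $K/M\le1/n$, Eq. (9) gives

$$|\hat G_{\mathsf g}|^2=O\Big(\frac1{n^2\omega^4}+\nu^2+\frac1{n^2\omega^2}+\omega^2a^2\Big)=O(a).$$

All these implied constants are absolute and independent of $K$. Fix $\Gamma\ge1$ so that $2\|\hat G\|^2<\Gamma a$.

Next, $\|\hat U\|^2\le\|\hat G\|^2+|\hat U_{\mathsf c}|^2=O(\omega^{-2})$ and $\hat X^*\hat U=a\le7\omega^{-2}$. As $b\ge K\omega^{-2}$, the second inequality holds for a large absolute $K$. Finally, $\|\hat X\|^2\le\omega^{-2}\le na$, and $\|\hat Z\|\le1/\eta+3M\le4M$ while $b\ge M/2$. ∎

**Proof of Lemma 5.**

Let $h=x-g/\Gamma$. Then $h^*g\ge a/2$ and $\|h\|\le\|x\|$. Put

$$W=\frac I\Gamma+\frac{hh^*}{h^*g}.$$

We have $Wg=x$ and $\|W\|\le1/\Gamma+2\|x\|^2/a$. From $|h^*u|^2\le2|x^*u|^2+a\|u\|^2/\Gamma$ we get

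$$u^*Wu\le\frac{3\|u\|^2}\Gamma+\frac{4|x^*u|^2}a\le\frac b4.$$

Let $v=z-2Wu$, so that $v^*u\ge b/2$, and put $H=2W+vv^*/(v^*u)$. Then $Hu=z$. Since $\|v\|^2\le2\|z\|^2+2b\|W\|$, we obtain $\|H\|\le6\|W\|+4\|z\|^2/b$. The remaining claims follow from the formulas. ∎

**Proof of Proposition 6.**

Apply Lemma 5 at each frequency to $(\hat X,\hat G,\hat U,\hat Z)$. Let $A_0$ and $H$ be the block-circulant matrices whose symbols are the resulting $W^{-1}$ and $H$. They are real and symmetric, and they commute with phase shifts. They satisfy

$$A_0X=G,\qquad HU=Z,\qquad A_0\preceq\Gamma I,\qquad 2A_0^{-1}\preceq H\preceq230M\,I.$$

Put $B=H^{-1}$ and

$$A=\begin{pmatrix}A_0&A_0-B\\A_0-B&A_0-B\end{pmatrix}.$$

The Schur complement of the lower right block is $B$. The upper left block of $A^{-1}$ is therefore $H$, and both identities follow.

The quadratic form of $A$ at $(e,e')$ is

$$e^\top Be+(e+e')^\top(A_0-B)(e+e').$$

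Here $I/(230M)\preceq B\preceq A_0-B\preceq\Gamma I$. Moreover, $\|e\|^2+\|e+e'\|^2$ lies between $1/3$ and $3$ times $\|e\|^2+\|e'\|^2$. So we may take $C_0=2070\,\Gamma$. ∎

**Proof of Proposition 7.**

We first compute the pseudo-gradient at $x_k$. By the choice of $\Lambda$, it equals $(Ae_k)_i$ on the drivers, the gate and the positive clock coordinates. It vanishes on the dormant coordinates. On a zero clock coordinate it equals $\min((Ae_k)_i,0)$. The profile $G_{\mathsf c}$ is positive on $1,\dots,n/4$ and negative at $n/4+1$. Hence the pseudo-gradient is $(\rho^kU(\cdot+k),0)$. By Proposition 6, the Newton direction outside the dormant block is $\rho^kZ(\cdot+k)$.

By Proposition 4, every coordinate is of one of four types.

- **Type A: $x_i\ne0$ and $d_i=0$.** This covers all phases not listed below. The coordinate does not move, and $S=0$ there.
- **Type B: $u_id_i>0$ and $x_i-\eta d_i\ne0$.** A driver with $S_\ell\ne0$ decreases by $\rho^kS_\ell$ and stays positive. The clock at phase $n/4+1$ moves from zero to $\rho^k\varepsilon$. The clock at phase $0$ is stopped at zero, because $0<X_{\mathsf c}(0)<2\varepsilon<\eta M$. In Example II, the gate at phases $1$ and $n/2+1$ moves from zero to $-\rho^k\varepsilon$ and $\rho^k\varepsilon$, respectively. At phases $0$ and $n/2$ it is stopped at zero, because it moves toward zero and $|X_{\mathsf g}|<2\varepsilon\le\eta|Z_{\mathsf g}|$.
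- **Type C: $x_i=0$ and $|\nabla_iF|<\lambda_i$.** These are the dormant coordinates and the clock at phases $1,\dots,n/4$. They stay at zero.
- **Type D: $u_id_i<0$.** This is the gate at phase $0$, in Example I only. It does not move.

In every case the result is the corresponding coordinate of $x_{k+1}$.

The last two terms of Eq. (4) cancel at $x_k$ and at $x_\star$. By Parseval's identity and $a_0\ge n^2$,

$$Q(x_k)=\tfrac12e_k^\top Ae_k=\frac{\rho^{2k}}{2n}\sum_ja_j\ge\rho^{2k}\frac n2.$$

Also $\|u_0\|^2\le\|Ae_0\|^2\le2\|A\|Q(x_0)$.

By Eq. (8), the step $s=x_k-x_{k+1}$ satisfies

$$s^\top As=\frac{\rho^{2k}}n\sum_j|\chi_j|^2a_j\le\frac{343\rho^{2k}}n.$$

For the stated $\rho$, the decrease $\delta=(1-\rho^2)Q(x_k)$ obeys

$$(1-\gamma)\delta\ge\frac{343\rho^{2k}}{2n}>\frac\gamma2s^\top As.$$

By Eq. (2), this is the strict form of Eq. (1). ∎

**Proof of Lemma 8.**

Eqs. (1) and (2) give $\frac12s^\top As\le u^\top s\le\delta/\gamma$. Since $A\preceq I$, the first part of Eq. (5) follows.

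Let $\alpha$ be the accepted stepsize. Outside $\mathcal C$ we have $s_i=\alpha p_i$, so $\alpha m\le u^\top s\le\delta/\gamma$. If $\alpha=\eta$, this gives $m\le\kappa\delta/\gamma$. Otherwise $s'=s(\alpha/\beta)$ was rejected. Using $\|d\|^2\le\kappa E$, we get

$$(1-\gamma)\alpha m\le(1-\gamma)u^\top s'<\tfrac12s'^\top As'\le\frac{\alpha^2\kappa E}{2\beta^2}.$$

Thus $m\le C\alpha\kappa E$. Multiplying by $m\le\delta/(\gamma\alpha)$ completes Eq. (5).

For Eq. (6), write

$$E\le u^\top p\le m+\|u_{\mathcal C}\|\sqrt{\kappa E}\le\Big(C\kappa\delta+\frac E4\Big)+\Big(\kappa\|u_{\mathcal C}\|^2+\frac E4\Big).$$

If $x_i^+=0$, then $w_i^+=0$. If $x_i^+\ne0$, then $\sigma(x_i^+)=\xi_i$ and $u_i^+=u_i+y_i$, so $w_i^+\le w_i+|y_i|$. On $\mathcal C$ we have $w_i=|u_i|$. Consequently

$$V^+\le V-\|u_{\mathcal C}\|^2+2\sqrt V\|y\|+\|y\|^2.$$

Eqs. (5) and (6) now give Eq. (7). ∎

**Proof of Theorem 9.**

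*Part (a).* Take Example II, with $n$ the largest power of two such that $C_0M\le\kappa$. Then $M\ge\kappa/(3C_0)$. For a large $C$, the requirement $\eta\ge100/M$ holds and the value of $\rho$ in Proposition 7 is admissible. We have $1-\rho=O(\kappa^{-2})$. Fix a small $\varepsilon>0$, and take $L=\|A\|$ and $\mu=L/\kappa$. It remains to make all weights equal and positive.

First give the gate the weight $\lambda=\Lambda/r$, for an integer $r$, keeping $F$ and $x_0$. The minimizer is still $x_\star$. We claim that for each fixed $k$, the new iterate tends to $x_k$ as $r\to\infty$ and eventually has the same sign pattern.

Assume this for $k$. For a fixed sign pattern, $u$ and $d$ are continuous in the gradient and the weights, so they converge too. Only Types A, B and C occur in Example II.

- A Type A coordinate moves by at most $\eta|d_i|\to0$ and keeps its sign.
- For a Type B coordinate, the signs of $u_i$, $d_i$, $\xi_i$ and $x_i-\eta d_i$ are eventually those of the limit.
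- A Type C coordinate stays exactly zero.

So the trial point converges to $x_{k+1}$ with the correct signs. It is eventually accepted, because Eq. (1) is strict in the limit. This proves the claim. Fix $r$ so large that the first $T$ trial steps are accepted, $\|u_0\|^2\le3LQ(x_0)$, and $Q(x_k)\ge\rho^{3k}Q(x_0)$ for $k\le T$.

Now let $\mathcal T$ be the linear isometry that leaves the gate unchanged and replaces every other coordinate $x_i$ by $r^2$ copies of $x_i/r$. Define

$$\tilde P(\tilde x)=F(\mathcal T^\top\tilde x)+\frac\mu2\|(I-\mathcal T\mathcal T^\top)\tilde x\|^2+\lambda\|\tilde x\|_1.$$

This problem satisfies Assumption 1 with the same $\mu$ and $L$, and $\tilde P(\mathcal Tx)=P(x)$. At $\mathcal Tx$, its gradient, pseudo-gradient and Newton direction are $\mathcal Tg$, $\mathcal Tu$ and $\mathcal Td$. Both alignments commute with $\mathcal T$. Hence its minimizer is $\mathcal Tx_\star$, and its run from $\mathcal Tx_0$ is the image of the run above.

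*Part (b).* Scaling $P$ does not change the iterates, so assume $L=1$. For every subgradient $u$ of $P$ at $x$,

$$P(x')\ge P(x)+u^\top(x'-x)+\tfrac12(x'-x)^\top A(x'-x).$$

Apply this at $x$ and at $x_\star$. With $e=x-x_\star$, it gives

$$e^\top Ae\le2Q\le E,\qquad Q\le u^\top e.\tag{10}$$

Also $V\le\|u\|^2\le E$. By Eq. (7) and Young's inequality, there is $C_1\ge1$ with

$$V^+\le V-\frac E{4\kappa}+C_1\kappa\delta.$$

The function $\mathcal L=V+C_1\kappa Q$ therefore decreases by at least $E/(4\kappa)$, and $\mathcal L\le2C_1\kappa E$. It follows that

$$\mathcal L^+\le\Big(1-\frac1{8C_1\kappa^2}\Big)\mathcal L.\tag{11}$$

Iterating and dividing by $C_1\kappa$ proves the bound. ∎

**Proof of Theorem 11.**

*Part (a).* Take Example I, with $n$ the largest power of two such that $C_0M\le\kappa$. Again $M\ge\kappa/(3C_0)$, so the parameters are admissible for a large $C$. Now $n=\Theta(\kappa^{3/4})$, and Proposition 7 applies with $1-\rho^2=O(\kappa^{-3/2})$.

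*Part (b).* Assume $L=1$ and write $g_\star=\nabla F(x_\star)$. By Eq. (11), $V\to0$ and $x_k\to x_\star$. For $x_i\ne0$,

$$\sigma(x_i)u_i=\sigma(x_i)(Ae)_i+\big(\lambda+\sigma(x_i)g_{\star,i}\big).$$

The last bracket is nonnegative and takes finitely many values. Since $V\to0$ and $Ae\to0$, it is eventually zero for every nonzero coordinate. Hence, from some iteration $k_0$ on,

$$V\le\|Ae\|^2\le2Q,\qquad \|w\|_\infty\le2\lambda.$$

For $i\in\mathcal C$ this means $0<\sigma(x_i)g_i+\lambda\le2\lambda$, so $|g_i|\le\lambda$. Soft thresholding is 1-Lipschitz, and therefore

$$|u_i^+|\le|y_i|\quad(i\in\mathcal C),\qquad |u_i^+-u_i|\le|y_i|\quad(i\notin\mathcal C).\tag{12}$$

We now average the Newton directions. Let $\tau=\kappa^{-1/4}$, set $z=0$ at iteration $k_0$, and put $z^+=(1-\tau)z+\tau d$. Define

$$N=z^\top Az,\qquad \Psi=\sum_i(z_iu_i)_+,\qquad J=z^\top Ae,\qquad \theta=\sqrt N+\tau\sqrt E.$$

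Then $\sqrt{N^+}\le\theta$ and $\|z^+\|\le\sqrt\kappa\,\theta$. By Eq. (10), $|J|\le N+Q/2$.

Since $Ad=u$ and $z^\top u\le\Psi$,

$$N^+\le(1-\tau)N+2\tau\Psi+\tau^2E.$$

By Eq. (12), the identity $(d_iu_i)_+=p_iu_i$ and Eq. (5),

$$\Psi^+\le(1-\tau)\Psi+\tau m+\|z^+\|\|y\|\le(1-\tau)\Psi+C\kappa\delta+C\theta\sqrt{\kappa\delta}.$$

By Eqs. (5) and (10),

$$J^+=(1-\tau)J+\tau u^\top e-(z^+)^\top As\ge J-\tau N+\frac\tau2Q-C\theta\sqrt\delta.$$

Young's inequality bounds the total of the terms containing $\theta$ by $\tau N/2+\tau^2E+C\kappa\delta/\tau$. Thus $\mathcal M=2N+5\Psi-J$ satisfies

$$\mathcal M^+-\mathcal M\le-\frac\tau2(N+\Psi+Q)+3\tau^2E+\frac{C\kappa\delta}\tau.\tag{13}$$

To cancel the term in $E$, use Eq. (7) with $V\le2Q$ and $\delta\le Q$:

$$6\kappa\tau^2(V^+-V)\le-3\tau^2E+C\kappa\tau^2\sqrt{Q\delta}\le-3\tau^2E+\frac\tau4Q+C\kappa^2\tau^3\delta.\tag{14}$$

Our choice of $\tau$ gives $\kappa/\tau=\kappa^2\tau^3=\kappa^{5/4}$. For a large constant $C_2\ge2$, set

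$$\mathcal L'=\mathcal M+6\sqrt\kappa\,V+C_2\kappa^{5/4}Q.$$

Adding Eqs. (13) and (14) shows that $\mathcal L'$ decreases by at least $\frac\tau4(N+\Psi+Q)$ in each iteration. Moreover,

$$Q\le\mathcal L'\le C\kappa^{5/4}(N+\Psi+Q).$$

So from iteration $k_0$ on, $\mathcal L'$ contracts by the factor $1-c\tau\kappa^{-5/4}=1-c\kappa^{-3/2}$.

*Part (c).* Use Example I with $\eta=1$ and $n$ as in (a). Let

$$\rho_0=\frac{\sum_ja_j\operatorname{Re}\zeta_j}{\sum_ja_j}.$$

By Eq. (8) and $a_0\ge n^2$, we have $0<1-\rho_0\le14\pi^2/n^2$. Let $\rho$ range over the interval $|\rho-\rho_0|\le(1-\rho_0)/2$, which is admissible for large $n$.

At $x_0$, the clock coordinate of phase $0$ is at zero for all $\alpha\ge2\varepsilon/M$. From then on, until some driver reaches zero, $Q(x(\alpha))$ is a convex quadratic in $\alpha$. Its coefficients do not depend on $\Lambda$ and are continuous in $(\rho,\varepsilon)$. At $\varepsilon=0$ its minimizer is

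$$\frac{\sum_ja_j\operatorname{Re}\chi_j}{\sum_ja_j|\chi_j|^2}.$$

Since $\operatorname{Re}\chi-|\chi|^2=\rho(\operatorname{Re}\zeta-\rho)$, this ratio exceeds $1$ for $\rho<\rho_0$ and is below $1$ for $\rho>\rho_0$. For each small $\varepsilon>0$, the intermediate value theorem gives a $\rho$ in the interval for which the minimizer is exactly $1$.

Stepsizes below $2\varepsilon/M$ give a decrease of $O(\varepsilon)$, which is less than $(1-\rho^2)Q(x_0)$ for small $\varepsilon$. Any point with a zero driver has $Q\ge\mu\Lambda^2/2$, which exceeds $Q(x_0)$ for large $\Lambda$. Hence exact line search selects $\alpha=1$. At $x_k$ the same quadratic is multiplied by $\rho^{2k}$, so the argument applies at every iteration. Proposition 7 gives the rate $\rho^2=1-O(\kappa^{-3/2})$. ∎
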